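# Rounding the SDP Relaxation of Standard Quadratic Programs: Zero Patterns and Exactness

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which zero patterns of an optimal solution $Z^*$ of the doubly nonnegative relaxation of a standard quadratic program guarantee that the relaxation is exact. Mukherjee, Singh, Peng and Hinrichs showed that a solution without zeros does. Call a clique in the graph of $Z^*$ an *anchor* if it does not lie in one colour class of a subtree. We prove that anchors are exactly the cliques that must support a global minimizer. Whenever an anchor exists, $O(d^2)$ linear programs recover a minimizer from the $d\times d$ matrix $Z^*$. This strictly extends both the positive case and the case of completely positive graphs. We also prove a converse for dense patterns and for triangle-free patterns. In particular, a pattern with at most $d/20$ zeros per row guarantees exactness if and only if its graph has a simplicial vertex. For unrestricted patterns the question is coNP-hard.

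## 1. Introduction

A standard quadratic program (StQP) minimizes a quadratic form over the simplex. Mukherjee et al. [1] arrive at this NP-hard problem when learning the weights of $d$ basis kernels for Normalized Cuts, and they relax it to a semidefinite program (SDP). Their main theorem gives a guarantee that can be read off the solution: if an optimal matrix $Z^*$ is entrywise positive, then the relaxation is exact and a global minimizer can be extracted from $Z^*$.

Positivity means that none of the sign constraints of the relaxation is active. It is natural to ask which of them may be active without losing the guarantee. The main **contributions** are:

- **i.** We give a necessary and sufficient condition on the zero pattern of $Z^*$ for a given positive block to support a global minimizer. A new rounding procedure succeeds whenever any such block exists (Theorem 1).
- **ii.** We determine all patterns that guarantee exactness in three regimes: at most $d/20$ zeros in each row, zeros in at most half of the rows, and triangle-free graphs (Theorem 2).
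- **iii.** We show that the bound of one half is sharp (Theorem 3), and that no efficient criterion covers all patterns unless P = NP (Theorem 4).

### 1.1. Related Work

The relaxation is exact whenever $Z^*$ is completely positive, that is, a sum of matrices $xx^T$ with $x\ge0$. This is automatic for $d\le4$ [2]. Kogan and Berman [3] showed that a graph forces complete positivity exactly when it has no odd cycle of length at least five. These graphs and the complete graphs of [1] both fall under Theorem 1.

The closest work is by Burer, Anstreicher and Dür [4]. They decide whether a completely positive part can be subtracted from a *given* matrix by solving linear systems on its maximal cliques. Lemma 1 below is essentially their test, and the sufficiency of a simplicial vertex follows from it at once. Our question is for which graphs the test succeeds for *every* matrix, and which of the possibly exponentially many cliques need to be tried.

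Other results place conditions on the objective. Gökmen and Yıldırım [5] describe the exact instances through a decomposition that involves a minimizer, and they identify three exact families. Blekherman, Dey, Dunbar and Kocuk [6] prove exactness when the off-diagonal entries are ordered, and Chen [7] proves it for several random models. We assume nothing about the objective.

Some of our techniques have antecedents in geometric graph theory. The sign argument in Theorem 1 is a nodal domain argument of the kind used in [8]. Obtaining general position from disjoint paths (Lemma 2) follows an idea of [9; 10], and the potentials in Lemma 4 are one-dimensional rubber band embeddings [9].

## 2. Problem Statement

Let $Q$ be a symmetric $d\times d$ matrix and let $\Delta=\{\alpha\ge0:\mathbf 1^T\alpha=1\}$. The StQP and its relaxation are

$$\min\ \alpha^TQ\alpha\quad\text{s.t. }\alpha\in\Delta, \tag{1}$$

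$$\min\ \operatorname{tr}(QZ)\quad\text{s.t. }\mathbf 1^TZ\mathbf 1=1,\ \ Z\succeq0,\ \ Z\ge0. \tag{2}$$

The relaxation is *exact* if the two values agree. A matrix with $Z\succeq0$ and $Z\ge0$ is *doubly nonnegative* (DNN). Its graph has a vertex $i$ when $Z_{ii}>0$ and an edge $ij$ when $i\neq j$ and $Z_{ij}>0$. Zero rows are thus ignored. Cliques are nonempty. A vertex is *simplicial* if its neighbours are pairwise adjacent.

**Objective.** Call a graph $G$ *certifying* if (2) is exact for every $Q$ for which it has an optimal solution with graph $G$. We want to identify such graphs and to recover a solution of (1) when they occur.

### 2.1. Removing the objective

For a DNN matrix $Z$, put

$$W(Z)=\{\alpha\in\Delta\cap\operatorname{range}Z:\ \operatorname{supp}\alpha\text{ is a clique of the graph of }Z\}.$$

**Lemma 1:** *Let $Z$ be feasible for (2).*

*(a) If $Z$ is optimal and $\alpha\in W(Z)$, then $\alpha\alpha^T$ is optimal for (2) and $\alpha$ is optimal for (1).*

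*(b) There is a $Q$ for which $Z$ is optimal with value $0$ and $\{\alpha\in\Delta:\alpha^TQ\alpha=0\}=W(Z)$.*

*(c) A clique $C$ contains the support of no element of $W(Z)$ if and only if some $u\in\ker Z$ is positive on $C$.*

**Proof:** (a) For small $t>0$ the matrix $Z-t\alpha\alpha^T$ is DNN. So $Z$ is a proper convex combination of $\alpha\alpha^T$ and another feasible matrix, and both must be optimal.

(b) Take $Q=P+N$, where $P$ is the orthogonal projector onto $\ker Z$ and $N$ is the 0/1 indicator of the zero entries of $Z$. Both terms have nonnegative inner product with every DNN matrix, and zero inner product with $Z$. For $\alpha\in\Delta$, the equations $\alpha^TP\alpha=0$ and $\alpha^TN\alpha=0$ are the two conditions defining $W(Z)$.

(c) Apply Gordan's alternative to the subspace $\{u_C:u\in\ker Z\}$. ∎

Hence $G$ is certifying if and only if $W(Z)\ne\emptyset$ for every DNN matrix $Z$ with graph $G$. Multiplying $Z$ by a positive number does not change $W(Z)$, so we omit the normalization in constructions.

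## 3. Rounding & Exactness of the SDP Relaxation

Every tree with at least one edge has two colour classes. A clique $C$ of $G$ is an **anchor** if no such tree, occurring as a subgraph of $G$, contains all of $C$ in one colour class. The following procedure does not need to know which cliques are anchors.

**Algorithm**

**Step 1.** Obtain an optimal solution $Z^*$ of (2).

**Step 2.** For all $i\le j$ with $Z^*_{ij}>0$, form $C_{ij}=\{k:Z^*_{ik}Z^*_{jk}>0\}$. Keep the sets that are cliques.

**Step 3.** For each kept set, use linear programming to look for $\alpha=Z^*y\in\Delta$ that vanishes outside it. Return the first $\alpha$ found.

By Lemma 1(a), any returned vector is a global minimizer. For rational $Z^*$, Steps 2 and 3 take polynomial time.

**Theorem 1:** *For a clique $C$ of a graph $G$, the following are equivalent.*

*(i) $C$ is an anchor.*

*(ii) Whenever (2) has an optimal solution with graph $G$, problem (1) has an optimal solution supported in $C$.*

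*Moreover, if the graph of $Z^*$ has an anchor, then (2) is exact and the Algorithm returns an optimal solution of (1).*

**Proof:** *(i) ⇒ (ii).* Let $Z$ be DNN with graph $G$, and suppose that $u\in\ker Z$ is positive on $C$. Let $F$ be the spanning subgraph of $G$ formed by the edges with $u_iu_j<0$. Let $S$ be the vertex set of a component of $F$ that meets $C$. Then $u$ has no zero on $S$, and

$$0=\sum_{i\in S}u_i(Zu)_i=u_S^TZ_{SS}u_S+\sum_{i\in S,\ j\notin S}Z_{ij}u_iu_j .$$

The first term is nonnegative. So is every term of the last sum, since no edge of $F$ leaves $S$. Therefore all these terms vanish.

Vanishing of the first term gives $|S|\ge2$. Vanishing of the others gives $C\subseteq S$, because $C$ is a clique on which $u$ is positive. A spanning tree of $F[S]$ is properly coloured by the sign of $u$, so it has $C$ in one colour class. This contradicts (i). By Lemma 1(c), some element of $W(Z)$ is supported in $C$, and Lemma 1(a) gives (ii) and exactness.

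*(ii) ⇒ (i).* Suppose that a tree has $C$ in one colour class. Extend it to a spanning tree of its component $G_0$ of $G$. Let $u$ be its $\pm1$ colouring, with $u=1$ on $C$ and $u=0$ outside $G_0$. Summing over the edges of $G_0$, put

$$Z_0=\sum_{u_i\ne u_j}(e_i+e_j)(e_i+e_j)^T-\varepsilon\sum_{u_i=u_j}(e_i-e_j)(e_i-e_j)^T .$$

On the coordinates of $G_0$, the first sum has kernel $\mathbb Ru$, and the second sum annihilates $u$. For small $\varepsilon>0$, therefore, $Z_0$ is DNN with graph $G_0$ and kernel $\mathbb Ru$. Complete it to a DNN matrix $Z$ with graph $G$ by placing positive definite blocks on the other components.

For a tree edge $ij$ we have $(e_i+e_j)/2\in W(Z)$. So for the objective of Lemma 1(b), the optimal set of (1) is $W(Z)$. By Lemma 1(c), none of its elements is supported in $C$.

*The Algorithm.* A clique containing an anchor is an anchor, so take an anchor $C$ that is a maximal clique. If $C=\{i\}$, then $C=C_{ii}$.

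Let $|C|\ge2$, and suppose that every two vertices of $C$ have a common neighbour outside $C$. The edges between $C$ and its complement then form a bipartite graph with $C$ inside one component. A spanning tree of that component has $C$ as a colour class, which is impossible.

Hence some distinct $i,j\in C$ have no common neighbour outside $C$, and $C=C_{ij}$. By the first part of the proof, the linear program for this set is feasible. ∎

**Corollary 1:** *$G$ has an anchor in each of the following cases.*

*(a) $G$ has a simplicial vertex $i$. In this case the normalized $i$-th column of $Z^*$ solves (1).*

*(b) Some clique $C$ with $|C|\ge2$ has a vertex $i$ such that all paths from $i$ to $C\setminus\{i\}$ with interior outside $C$ have odd length. An edge on no odd cycle is such a clique.*

*(c) $G$ has no odd cycle of length at least five.*

**Proof:** (a) Let $C$ consist of $i$ and its neighbours. In any tree containing $C$, the vertex $i$ has a neighbour of the other colour, and that neighbour is in $C$. The normalized column lies in $W(Z^*)$.

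(b) If a tree had $C$ in one class, the tree path from $i$ to a nearest other vertex of $C$ would have even length.

(c) Every block of such a graph is bipartite, $K_4$, or $K_{1,1,n}$ [3; 11]. An end block therefore supplies an edge on no odd cycle or a simplicial vertex. ∎

Case (a) includes the positive matrices of [1]. It also includes all chordal graphs, since these have simplicial vertices [12]. Case (c) is the Kogan–Berman class. For an example outside both, take $K_r$ with $r\ge3$ and join each pair of its vertices by a new path of length three. The original clique is an anchor by (b).

We now turn to the converse.

**Theorem 2:** *Let $G$ have $d$ vertices and satisfy one of the following conditions.*

*(a) Each vertex is nonadjacent to at most $d/20$ other vertices.*

*(b) At least half of the vertices are adjacent to all other vertices.*

*(c) $G$ has no triangle.*

*Then $G$ is certifying if and only if it has an anchor. In cases (a) and (b) this holds if and only if $G$ has a simplicial vertex. In case (c) it holds if and only if $G$ has an isolated vertex or an edge on no odd cycle.*

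In these three regimes, then, the Algorithm succeeds on every pattern that guarantees exactness at all. To prove the theorem we must construct matrices with a prescribed graph and with $W(Z)=\emptyset$.

Fix a clique $D$ and let $U$ be the set of remaining vertices. Call a pair $M\in\mathbb R^{U\times U}$, $B\in\mathbb R^{U\times D}$ *admissible* if:

- $M$ is symmetric positive definite;
- $M$ and $B$ are nonnegative and vanish at pairs of distinct nonadjacent vertices;
- $B^TM^{-1}B$ is entrywise positive.

With $Y=M^{-1}B$, an admissible pair gives the DNN matrix

$$Z=\begin{pmatrix}M&B\\B^T&B^TM^{-1}B\end{pmatrix},\qquad \operatorname{range}Z=\{(x,Y^Tx):x\in\mathbb R^U\}. \tag{3}$$

The columns of $\Gamma=\binom{-Y}{I}$ form a basis of $\ker Z$. Slightly increasing the entries of $M$ and $B$ at all edges preserves admissibility, changes $Y$ arbitrarily little, and makes the graph of $Z$ equal to $G$.

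**Lemma 2:** *Suppose that $D$ has an admissible pair, and that every clique $C$ is joined to $D$ by $|C|$ vertex-disjoint paths (single vertices count as paths). Then there is a DNN matrix $Z$ with graph $G$ such that $\{u_C:u\in\ker Z\}=\mathbb R^C$ for every clique $C$. In particular, $W(Z)=\emptyset$.*

**Proof:** Regard the diagonal of $M$ and the entries of $M,B$ at edges as real variables. The admissible pairs that give graph $G$ form a nonempty open set.

Fix $C$, and shorten its paths so that each meets $D$ only in its last vertex. Consider the minor of $\Gamma$ whose rows are $C$ and whose columns are these last vertices. Evaluate it with unit diagonal, a small $\varepsilon>0$ on the path edges, and $0$ on all other edges.

At this point $M$ is a direct sum of tridiagonal blocks, and a block of order $r$ has an inverse with corner entry $(-\varepsilon)^{r-1}/\det\ne0$. So the row of $\Gamma$ at the first vertex of a path is nonzero exactly in the column of its last vertex. The minor is thus a nonzero rational function of the variables.

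Choose a point of the open set where these finitely many minors are all nonzero. The last assertion follows from Lemma 1(c). ∎

**Lemma 3:** *Let $O$ be an induced cycle of length at least four, let $o\in O$, and let $S\supseteq O$. Let $D=\{c_j:j\in S\}$ be a clique of $|S|$ vertices, disjoint from $S$. Suppose that:*

*(a) every vertex outside $D$ has two nonadjacent neighbours in $S$;*

*(b) each $c_j$ is adjacent to $j$, to $o$, and to both neighbours of $o$ on $O$;*

*(c) for $j\in O$, the vertex $c_j$ is adjacent to all vertices within distance three of $j$ along $O$.*

*Then $G$ is not certifying.*

**Proof:** Index the columns of $B$ and $Y$ by $S$. Let $A$ be the adjacency matrix of $G$, and put $R=U\setminus O$ and $X=\varepsilon A_{OO}$, where $0<\varepsilon<1/(2d)$. Define the $O\times S$ matrices

$$Y_O=\big(I-X+4X^2\ \ \big|\ \ 0\big)+\varepsilon^2e_o\mathbf 1^T,\qquad B_O=(I+2X)Y_O .$$

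We have the identities

$$(I+2X)(I-X+4X^2)=I+X+2X^2+8X^3,$$

$$(I+2X)(I-X+4X^2)^2=I+5X^2+10X^3+32X^5 .$$

The first shows that $B_O\ge0$, and with (b) and (c) that $B_O$ vanishes at nonadjacent pairs. The two together show that $B_O^TY_O\ge\varepsilon^4\mathbf 1\mathbf 1^T$ entrywise.

Let $B_R$ be the $R\times S$ matrix with ones at $(j,j)$ for $j\in S\setminus O$ and zeros elsewhere. For $0<\tau\le1$ put

$$M_\tau=\begin{pmatrix}I+2X&2\varepsilon\tau A_{OR}\\2\varepsilon\tau A_{RO}&\tau(I+2\varepsilon A_{RR})\end{pmatrix},\qquad B_\tau=\begin{pmatrix}B_O\\ \tau B_R\end{pmatrix}.$$

The matrix $M_\tau$ is strictly diagonally dominant, hence positive definite. Dividing the rows in $R$ of both matrices by $\tau$ shows that, as $\tau\to0$,

$$M_\tau^{-1}B_\tau\to \bar Y=\begin{pmatrix}Y_O\\(I+2\varepsilon A_{RR})^{-1}(B_R-2\varepsilon A_{RO}Y_O)\end{pmatrix},\qquad B_\tau^TM_\tau^{-1}B_\tau\to B_O^TY_O .$$

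So $(M_\tau,B_\tau)$ is admissible for small $\tau$.

Expand $\bar Y$ in $\varepsilon$. There is a constant $\kappa$, depending only on $d$, such that $\bar Y_{ij}\le\kappa\varepsilon^2$ whenever $i\ne j$. Furthermore, $\bar Y_{ij}\le-\varepsilon+\kappa\varepsilon^2$ if $i,j$ are adjacent and either $i\in R$ or $j\in O$.

Let $x\in\mathbb R^U$ be nonnegative and supported on a clique, with largest entry $x_i=1$. Take two nonadjacent neighbours of $i$ in $S$, choosing its neighbours on $O$ if $i\in O$. One of them, say $j$, has $x_j=0$. Then

$$(\bar Y^Tx)_j\le-\varepsilon+d\kappa\varepsilon^2\le-\varepsilon/2$$

for small $\varepsilon$, uniformly in $x$.

Fix such an $\varepsilon$. Then take $\tau$ small and perturb the pair so that the graph of $Z$ is $G$. For the resulting $Y$, each of the vectors $Y^Tx$ still has a negative entry. By (3), $W(Z)=\emptyset$. ∎

**Proof of Theorem 2:** By Theorem 1 and Corollary 1, it suffices to show that $G$ is not certifying when it lacks the stated vertex or edge. In cases (a) and (b), $G$ then has no simplicial vertex, so it has an induced cycle $O$ of length at least four [12].

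*Case (a).* Let $m\le d/20$ be the largest number of non-neighbours of a vertex, and let $K$ be a maximum clique.

First suppose that $|K|<d-2m$, and take $D=K$. Any two vertices of $K$ have a common neighbour outside $K$. Hence $M=I$, together with the adjacency block $B=A_{UD}$, is admissible.

If a clique $C$ were not joined to $K$ by $|C|$ disjoint paths, Menger's theorem would give a set $T$ with $|T|<|C|\le|K|$ that meets all paths from $C$ to $K$. Choose $p\in C\setminus T$ and $q\in K\setminus T$. These are distinct and nonadjacent, and $T$ contains all their common neighbours. There are at least $d-2m>|K|$ common neighbours, a contradiction. So Lemma 2 applies.

Now suppose that $|K|\ge d-2m$. Choose nonadjacent $a,b\in O$, and let $T$ be the set of vertices that are not common neighbours of $a$ and $b$. Then $a,b\in T$, $|T|\le2m$ and $|O\setminus T|\le2$. Form $S$ by adding to $O$ two nonadjacent neighbours of each vertex of $T\setminus O$. Condition (a) of Lemma 3 holds, and

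$$|S|\le2+|T\cap O|+2|T\setminus O|\le2|T|\le4m .$$

Conditions (b) and (c) require each $c_j$ to be adjacent to at most ten specified vertices. At least $(d-2m)-4m-10m\ge4m$ vertices of $K\setminus S$ meet this requirement. So distinct vertices $c_j\in K\setminus S$ can be chosen greedily, and Lemma 3 applies.

*Case (b).* Let $S$ be the set of vertices that have a non-neighbour. It contains $O$ and every nonadjacent pair. Apply Lemma 3, taking any $|S|$ other vertices as $D$.

*Case (c).* Here every block is 2-connected and contains an odd cycle. Work inside one block. Let $D$ be an edge of an odd cycle, and let $p_1,\dots,p_r$ be the remaining path of that cycle, so that $r$ is odd.

Let $M$ be the identity plus a small $\varepsilon$ on the edges of this path, and let $B=(e_{p_1},e_{p_r})$. This pair is admissible, since $(M^{-1})_{p_1p_r}=(-\varepsilon)^{r-1}/\det M>0$. Cliques have at most two vertices, so 2-connectivity supplies the paths required by Lemma 2.

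Let $Z$ be the sum, over all blocks, of the matrices given by Lemma 2. Given a clique, choose a kernel vector of its block that equals $1$ on the clique. Extend it along the block tree, which is possible because the kernel of each block takes every value at each of its vertices. Extend it by zero to the other components. The result lies in $\ker Z$, so $W(Z)=\emptyset$ by Lemma 1(c). ∎

### 3.1. Relationship to the positivity theorem

We can now say exactly which entries may be dropped from the hypothesis of [1, Theorem 1].

**Corollary 2:** *Let $d\ge8$ and let $H$ be a set of unordered pairs of distinct indices. Positivity of all entries of $Z^*$ outside $H$ guarantees exactness if and only if no two pairs in $H$ are disjoint.*

**Proof:** If no two pairs are disjoint, the zeros of $Z^*$ form a star (possibly empty) or a triangle. The centre of the star, or any vertex of the triangle, is simplicial in the graph of $Z^*$.

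Otherwise, delete two disjoint pairs of $H$ from $K_d$. The resulting graph has no simplicial vertex, so it is not certifying by Theorem 2(b). ∎

The rounding step printed in [1], which normalizes the vector $(\sqrt{Z^*_{ii}})_i$, must be replaced even in the positive case. Take

$$Q=qq^T,\qquad q=(1,1,-2)^T,\qquad Z^*=\frac1{144}\begin{pmatrix}25&7&16\\7&25&16\\16&16&16\end{pmatrix}.$$

Then $Z^*$ is positive and optimal with value $0$, but that step returns $(5,5,4)/14$, of value $1/49$. The proof in [1] works with the Perron vector of $Z^*$, for which the conclusion is correct. By Corollary 1(a), any normalized column also works.

## 4. Sharpness and Complexity Results

Let $J_k$ be the 4-cycle $1234$ together with $k$ further vertices, each adjacent to all other vertices. The graph $J_3$ has no anchor: every clique lies, up to symmetry, in the complement of $\{3,4\}$, and the edges between $\{3,4\}$ and its complement form a connected spanning bipartite graph. The next result therefore shows that "half" in Theorem 2(b) cannot be lowered to $(d-1)/2$.

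**Theorem 3:** *$J_k$ is certifying if and only if $k\le3$.*

**Proof:** Theorem 2(b) covers $k\ge4$. Let $k\le3$, let $Z$ be DNN with graph $J_k$, and let $M$ be its block on the cycle. Since $Z\succeq0$, the cycle part of each further column $c$ has the form $My^c$, and $My^c>0$. For $x\in\operatorname{range}M$, the vector $(x,(x^Ty^c)_c)$ lies in $\operatorname{range}Z$. So it suffices to find a nonzero $x\ge0$ in $\operatorname{range}M$, supported on an edge, with $x^Ty^c\ge0$ for all $c$.

Write the Schur complement of $\{1,3\}$ in $M$ as $\left(\begin{smallmatrix}a&-s\\-s&b\end{smallmatrix}\right)$. Here $a,b,s>0$ and $ab\ge s^2$. For $t\in[s/a,\,b/s]$ define

$$h_2=t,\qquad h_4=1,\qquad h_i=(M_{i2}t+M_{i4})/M_{ii}\quad(i=1,3).$$

Put $g_i=M_{ii}h_i-\sum_{j\ne i}M_{ij}h_j$. Then $g=(0,\ at-s,\ 0,\ b-st)\ge0$.

For each edge of the cycle let $x_{ij}=e_i/h_i+e_j/h_j$. These vectors lie in $\operatorname{range}M$. Indeed, if $M$ is singular, then $g=0$ and $\ker M$ is spanned by $(-h_1,h_2,-h_3,h_4)$. For every $y$,

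$$(My)_i=g_iy_i/h_i+\sum_{j\sim i}M_{ij}h_j\,x_{ij}^Ty. \tag{4}$$

No $y^c$ is negative in all four coordinates. As $k\le3$, we may assume that the cycle was labelled so that at most one $y^c$ is negative in both coordinates $1$ and $3$. If such a vector $\hat y$ exists, then $M\hat y>0$ gives $\hat y_2,\hat y_4>0$, and we choose $t$ to be the point of $[s/a,b/s]$ nearest to $\hat y_2/\hat y_4$. Otherwise we choose any $t$ in the interval.

Suppose that some $y=y^c$ has $x_{ij}^Ty<0$ for both edges at a vertex $i$. By (4), $g_i>0$ and $y_i>0$. Thus $i\in\{2,4\}$ and $y_1,y_3<0$, so $y=\hat y$.

- If $i=4$, then $t<b/s$, so $y_2/y_4\le t$. But (4) at vertex $1$ gives $x_{12}^Ty>0>x_{14}^Ty$, whence $y_2/y_4>t$.
- If $i=2$, then $t>s/a$, so $y_2/y_4\ge t$. But (4) at vertex $1$ gives $x_{14}^Ty>0>x_{12}^Ty$, whence $y_2/y_4<t$.

Both cases are impossible, so no $y^c$ has negative product with the vectors of two adjacent edges. Because $x_{12}+x_{34}=x_{23}+x_{14}$, the same holds for two opposite edges. Each $y^c$ therefore excludes at most one of the four vectors $x_{ij}$, and one of them remains. ∎

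Finally, we consider the problem of recognizing certifying graphs. Let $G$ be connected, and suppose that $G-z$ is connected and bipartite with nonempty sides $V_+$ and $V_-$. Call the neighbours of $z$ in $V_+$ *sources*, and those in $V_-$ *sinks*. A *potential* is a real function $t$ on the vertices of $G-z$ such that, within $G-z$:

- **(P1)** adjacent vertices have different values;
- **(P2)** $t_i<t_j$ whenever a source $i$ is adjacent to a sink $j$;
- **(P3)** every non-sink has a lower neighbour, and every non-source has a higher neighbour.

**Lemma 4:** *Such a graph $G$ is certifying if and only if it has no potential.*

**Proof:** Let $\sigma=\pm1$ on $V_\pm$ and $\sigma_z=0$. Given a function $t$, let $u_i=\sigma_it_i$ and $u_z=-1$. For an edge with $i\in V_+$ and $j\in V_-$, the vectors supported in $\{i,j,z\}$ and orthogonal to both $\sigma$ and $u$ are the multiples of

$$x_{ij}=e_i+e_j+(t_i-t_j)e_z .$$

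Every clique lies in such a triple. So (P1) and (P2) hold exactly when no nonzero nonnegative vector supported on a clique is orthogonal to both $\sigma$ and $u$.

Suppose that $Z$ has graph $G$ and $W(Z)=\emptyset$. By Lemma 1(c), each edge has a kernel vector that is positive at both ends. If $\ker Z$ had dimension one, connectivity would make its generator of one strict sign, which is impossible as $Z\ge0$. Hence $\dim\ker Z\ge2$, and some nonzero kernel vector vanishes at $z$.

The matrix $(\sigma_i\sigma_jZ_{ij})_{i,j\ne z}$ is thus singular. It is also positive semidefinite and irreducible, with nonpositive off-diagonal entries. By the Perron–Frobenius theorem, its kernel is spanned by a positive vector. After a positive diagonal congruence, which preserves emptiness of $W(Z)$, we obtain $\ker Z=\operatorname{span}(\sigma,u)$ for some $t$.

This $t$ satisfies (P1) and (P2). The equations $Z\sigma=Zu=0$ give

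$$\sum_{j\ne z}Z_{ij}(t_i-t_j)=\sigma_iZ_{iz}\qquad(i\neq z),$$

which together with (P1) yields (P3).

Conversely, let $t$ be a potential. Let $f_{ij}$ count the decreasing paths from a source to a sink that use the edge $ij$. By (P1) and (P3), every edge lies on such a path, every source starts one, and every sink ends one. Put

$$Z=\sum_{ij}\frac{f_{ij}}{|t_i-t_j|}\,x_{ij}x_{ij}^T .$$

For $i\in V_+$, the entry $Z_{iz}$ is the number of these paths that start at $i$. For $j\in V_-$, the entry $Z_{jz}$ is the number that end at $j$. So $Z$ is DNN with graph $G$. Its kernel contains $\sigma$ and $u$, hence $W(Z)=\emptyset$. ∎

**Theorem 4:** *Deciding whether a graph is certifying is coNP-hard, even for graphs that become bipartite when one vertex is deleted.*

**Proof:** Satisfiability is NP-complete for formulas in which each clause has only positive or only negative literals [13, problem LO2]. We may assume that both kinds of clause occur.

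Place in $V_+$ a vertex for each variable and each clause, a vertex $p$, and a source $s$. Place a sink $s'$ in $V_-$. Only vertices declared to be sources or sinks are joined to $z$. For $a,b\in V_+$ we use two gadgets, each with new interior vertices.

- A *link* is a path $a,r,b$ with $r\in V_-$ not a sink. By (P3), $t_r$ lies strictly between $t_a$ and $t_b$.
- An *arc* from $a$ to $b$ is a path $a,r,l,r',b$, where $r$ is a sink, $l$ is a source, and $r'\in V_-$ is not a sink. By (P2) and (P3), $t$ decreases along this path.

Join each variable to $s'$ by an edge, and link it to $s$ and to the clauses containing it. Add an arc from each positive clause to $p$, and from $p$ to each negative clause.

Suppose that a potential exists. A positive clause $c$ has $t_c>t_p$, and its higher neighbour must lie on a link. So $c$ contains a variable $v$ with $t_v>t_c>t_p$. In the same way, each negative clause contains a variable with $t_v<t_p$. Setting $v$ true exactly when $t_v>t_p$ satisfies the formula.

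Conversely, take a satisfying assignment. Put $t_s=3$, $t_{s'}=-3$ and $t_p=0$. Give true and false variables the values $2$ and $-2$, and positive and negative clauses the values $1$ and $-1$. Linear interpolation along the links and arcs gives a potential.

By Lemma 4, the graph is certifying exactly when the formula is unsatisfiable. ∎

## Conclusions

The positivity hypothesis of [1] can be replaced by the existence of an anchor, and a global minimizer is then found by linear programming. Anchors are exactly the cliques that the zero pattern forces to support a minimizer. They account for all certifying patterns in the dense and triangle-free regimes of Theorem 2. Outside these regimes there are certifying graphs without anchors, and we do not classify them all; Theorem 4 rules out a polynomial-time classification unless P = NP. We have not optimized the constant $1/20$, and our results assume an exact solution of (2).
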